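\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\bn}{{\bm n}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_{\bb}}
\DeclareMathOperator{\sign}{sign}

\title{Stochastic Gradient Descent Finds the Interface:\\
Convergence of Training for a Structured\\
Least-Squares ReLU Neural Network}
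\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for the least-squares ReLU neural network (LSNN) method for linear advection-reaction equations concern a global minimizer of a non-convex functional. This paper proves an estimate for the network that stochastic gradient descent computes. The solution is assumed to have two smooth branches, with a jump of one sign across the zero set of a smooth solution of the homogeneous equation, and the inflow boundary is assumed to be non-degenerate. The velocity may vary, the interface may be curved and disconnected, and the dimension $d\ge2$ is arbitrary. The network has at most $n$ fixed neurons in its first hidden layer, $O(\log n)$ neurons that share one trained vector in its second, and a fixed output layer. A convex step first fits the two branches, given which branch each inflow point belongs to. Then $O(n^3)$ gradient steps are taken on the least-squares functional, with a small constant learning rate and fresh random quadrature nodes, from any point of a ball whose radius tends to infinity with $n$. With any prescribed probability below one, a randomly selected iterate has graph-norm error $O(n^{-1/2+\lambda})$ for any chosen $\lambda>0$, and $O(n^{-1/2}\log^{d-1}n)$ in the analytic case. For the rotating benchmark problem, the computed loss is within a constant factor of its infimum over the trained parameters.
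\end{abstract}

\section{Introduction}

A jump in the inflow data of a linear advection-reaction equation travels along streamlines and forms an interface inside the domain. Mesh-based methods tend to smear the solution or to oscillate there. Cai, Chen, and Liu \cite{CCL} proposed to minimize the least-squares functional of \cite{DMMO} over ReLU neural networks instead. In their experiments, the breaking lines of small networks move to the interface during training and resolve it without oscillation.

The theory of this LSNN method has since been extended to general interfaces and non-constant jumps \cite{CChL1,CChL2} and to flux formulations \cite{Zhang}. Its estimates apply to a global minimizer, and they leave open whether training comes near one. The difficulty is already visible in \cite{CCL}. Some runs there fail to find the interface, the deeper networks are trained several times, and for a curved interface a continuation in the velocity field is introduced to supply a starting point. Training is singled out there as an open problem.

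The available theory of training does not settle this question. Global convergence results for residual functionals mostly rest on a linearization of a very wide network about its initial state (see, e.g., \cite{WYP,ZL,RSS}). Linearization gives up the moving breaking lines. No fixed $n$-dimensional space approximates all plane jumps in a ball with $L^2$ error smaller than $cn^{-1/(2d)}$ \cite{SX}. A second obstacle is that back-propagation through the derivative of a ReLU network omits the terms carried by the kinks, so it does not follow the gradient of the exact functional. This has been proposed as a reason for the failure of such networks on differential equations \cite{ReLUfail}.

The closest positive result known to us is that of Safran and Lee \cite{SL}. They show that gradient descent learns the indicator of a ball, under radial distributions, with a fixed random hidden layer followed by a clipped neuron. That is a regression problem with labels throughout the domain. In the present problem the solution is given only on the inflow boundary, and the residual has to carry this information into the domain.

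The goal of this paper is an error estimate for the LSNN method that accounts for approximation, numerical integration, and optimization together. We consider solutions with two smooth branches separated by a smooth interface (Hypotheses \ref{H1} and \ref{H2}). We use a three-layer ReLU network whose second layer realizes a slowly saturating ramp of a two-layer network $\phi$ with at most $n$ neurons. The first and the output layers are fixed. The branches are fitted beforehand by a convex problem, which is not needed when they are known constants. The coefficients of $\phi$ determine the position, shape, and width of the transition layer, and they are trained by plain stochastic gradient descent (SGD) on the least-squares functional.

Theorem \ref{T:sgd} shows that, with any prescribed probability below one, a random iterate among the first $T$ has error of exact order $(\eta T)^{-1/6}$, where $\eta$ is a small constant learning rate. This holds once $\eta T$ is large compared with the cube of the initial norm, and until the resolution of the first layer is reached. Theorem \ref{T:main} deduces the error bound
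\[
Cn^{-1/2}(\log n)^{d-1}\qquad\text{after } O(n^3) \text{ steps}
\]
in the analytic case, and $Cn^{-1/2+\lambda}$ in the smooth case. The constants depend on $d$, but the power of $n$ does not. No continuation, restart, or projection is used, and the initial interface may have the wrong position and topology. To our knowledge, this is the first convergence rate for gradient training of an LSNN on a problem with a curved interface.

The proof rests on two observations. First, the interface is the zero set of a solution $\psi$ of the homogeneous equation. Adding a multiple of $\psi$ to $\phi$ does not change the residual at a quadrature node as long as the activation pattern there stays the same. The kink terms that back-propagation omits are the ones that would spoil this invariance. Second, the same change improves the boundary fit at every point, and an inequality of Hardy--Poincar\'e type shows that the improvement controls the whole boundary error. Together they show that the mean update points towards a large multiple of $\psi$ until the error is small.

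Tracking the distance to one comparison vector is a classical device. It goes back to the perceptron \cite{Nov}, and it is used for single neurons in \cite{FCG,YS,SL} and more generally in \cite{FG}. The contribution here is the inequality that makes it applicable to the advection functional (Lemma \ref{L:key}), together with a network for which this inequality holds at the right scale.

Section 2 states the problem and the hypotheses. Section 3 describes the network and the iteration, and section 4 the initialization. Convergence is proved in section 5. Section 6 treats a benchmark problem of \cite{CCL}, and section 7 discusses the limitations.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $|\cdot|$ for the Euclidean norm or the Lebesgue measure. Positive constants $c$ and $C$ may change from line to line. They depend on the problem and on the fixed numbers $\lambda$ and $\Lambda$ introduced below. Any further dependence is stated or shown by a subscript.

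\section{Problem Formulation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with outward normal $\bn$. Let $\bb\in C^1(\bar\Omega)^d$ and $\gamma\in C(\bar\Omega)$. Put $v_\bb=\bb\cdot\nabla v$ and $\Gamma_-=\{x\in\partial\Omega:\bb\cdot\bn<0\}$, and consider
\begin{equation}\label{pde}
Au:=u_\bb+\gamma u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma_-.
\end{equation}
The solution space is $V_\bb=\{v\in L^2(\Omega):v_\bb\in L^2(\Omega)\}$, with the graph norm $\tn v=(\|v\|^2+\|v_\bb\|^2)^{1/2}$. Let $\mu$ be the surface measure on $\Gamma_-$ weighted by $|\bb\cdot\bn|$, and let $\|\cdot\|_{-\bb}$ be the norm of $L^2(\mu)$. The least-squares functional is
\[
\cL(v)=\|Av-f\|^2+\|v-g\|_{-\bb}^2 .
\]
As in \cite{CCL,DMMO}, the problem is assumed throughout to be stable:
\begin{equation}\label{stab}
\tn z^2\le C\big(\|Az\|^2+\|z\|_{-\bb}^2\big)\qquad\text{for } z\in V_\bb .
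\end{equation}
In particular, $\tn{u-v}^2\le C\cL(v)$. Inequality \eqref{stab} holds, for instance, if $\gamma-\frac12\nabla\cdot\bb$ has a positive lower bound, or if one component of $\bb$ does.

\begin{hypothesis}\label{H1}
There are functions $p^*,q^*,\psi$, of class $C^\infty$ near $\bar\Omega$, and a number $q_0>0$ such that
\[
Ap^*=f,\qquad Aq^*=A\psi=0,\qquad q^*\ge q_0\qquad\text{in }\Omega .
\]
With $\chi=\sign\psi$, the function $p^*+\chi q^*$ equals $u$ in $\Omega$ and $g$ on $\Gamma_-$. The interface $\{x\in\Omega:\psi(x)=0\}$ is not empty, and $\nabla\psi\ne0$ on it.
\end{hypothesis}

Thus $u$ has the branches $p^*\pm q^*$, and its jump $2q^*$ need not be constant. We speak of the \emph{analytic case} if $p^*,q^*,\psi$ are real analytic near $\bar\Omega$.

\begin{hypothesis}\label{H2}
Up to a null set, $\Gamma_-$ is a finite union of possibly overlapping patches $\Xi(I)$, where $I=(0,1)^{d-1}$ and $\Xi$ is bi-Lipschitz. For each patch there is a monomial $y^\alpha=\prod_i y_i^{\alpha_i}$, $\alpha_i\ge0$, such that, for almost every $y\in I$,
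\[
|\psi(\Xi(y))|\ge c\min_i y_i
\qquad\text{and}\qquad
c\,y^\alpha\le|\bb\cdot\bn|(\Xi(y))\le C\,y^\alpha .
\]
\end{hypothesis}

By continuity of $\psi$, the sign $\chi$ is constant on each patch. Both hypotheses are in force for the rest of the paper.

\begin{remark}
Hypothesis \ref{H1} describes the usual situation in time-dependent transport with smooth coefficients and bounded velocity. Suppose that the initial value equals $u_0^\pm$ where $\pm\psi_0>0$, that $u_0^+>u_0^-$, and that $0$ is a regular value of $\psi_0$. If $u_0^\pm$ and $\psi_0$ are smooth, then $p^*,q^*,\psi$ are the solutions of three Cauchy problems with smooth data.

Hypothesis \ref{H2} is a transversality condition. Let $\partial\Omega$ consist of smooth faces, and discard those on which $\bb\cdot\bn\ge0$. At a point of a closed face, consider those of $\psi$, $\bb\cdot\bn$, and the defining functions of the edges that vanish there. It suffices that their tangential gradients be independent at every such point. One then completes them to local coordinates and splits a neighborhood into orthants.
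\end{remark}

The method below evaluates $\bb,\gamma,f$ at points of $\Omega$ and $g$ at points of $\Gamma_-$. The convex step also uses $q_0$ and the values of $\chi$ on $\Gamma_-$. The function $\psi$ and the interface inside $\Omega$ appear only in the analysis.

\section{Least-Squares Neural Network Method}

Let $\sigma(t)=\max\{0,t\}$. For an integer $m\ge1$, let $S$ be the odd, continuous, piece-wise linear function with knots $\pm8^j$, $0\le j\le m$, such that
\[
S(8^j)=1-\tfrac12\,4^{-j}\quad(0\le j\le m),\qquad S(s)=S(8^m)\quad(s\ge 8^m).
\]
By $S'$ we mean the right derivative. It equals $\frac12$ on $(-1,1)$ and $\frac3{56}32^{-j}$ on $(8^j,8^{j+1})$ for $j<m$. Hence, with absolute constants,
\begin{equation}\label{ramp}
1-|S(s)|\asymp(1+|s|)^{-2/3},\qquad S'(s)\asymp(1+|s|)^{-5/3}\qquad\text{for }|s|<8^m .
\end{equation}

Let $\Phi(x)$ be the vector of first-layer outputs, including the constant $1$. Let $p$ and $q>0$ be linear combinations of its components. For a parameter vector $\theta$, define
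\begin{equation}\label{net}
\phi=\theta\cdot\Phi,\qquad s=\phi/q,\qquad v_\theta=p+q\,S(s).
\end{equation}
If $s_i$ are the knots, then $S(s)=-S(8^m)+\sum_i c_i\sigma(s-s_i)$ with fixed numbers $c_i$. Since $q>0$,
\[
v_\theta=\big(p-S(8^m)q\big)+\sum_{i=1}^{2m+2}c_i\,\sigma(\phi-s_iq).
\]
The first term costs two more neurons, because $t=\sigma(t)-\sigma(-t)$. So $v_\theta$ is a three-layer ReLU network in the sense of \cite{CCL}, with $2m+4$ neurons in its second hidden layer. By construction, $p-q<v_\theta<p+q$ for every $\theta$.

The analysis uses only the following properties of the fixed parts of the network.

\begin{definition}\label{D:adm}
Let $\Lambda\ge1$ and $h>0$. We call $(\Phi,m,p,q)$ \emph{$h$-admissible} (with constant $\Lambda$) if $8^m\ge1/h$ and the following hold.
\begin{itemize}
\item[(A1)] On $\bar\Omega$, the maps $\Phi,p,q$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $q\ge1/\Lambda$.
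\item[(A2)] $\|Ap-f\|^2+\|Aq\|^2+\|p+\chi q-g\|_{-\bb}^2\le h^2$.
\item[(A3)] There is a vector $\theta^\circ$ with $|\theta^\circ|\le\Lambda$ such that $|\theta^\circ\cdot\Phi-\psi|\le h$ on $\bar\Omega$ and $|A(\theta^\circ\cdot\Phi)|\le h$ almost everywhere in $\Omega$.
\end{itemize}
\end{definition}

By the chain rule, the residual $r=Av_\theta-f$ satisfies
\begin{equation}\label{res}
r=S'(s)\,A\phi+r_0,\qquad r_0=(Ap-f)+\big(S(s)-sS'(s)\big)Aq ,
\end{equation}
almost everywhere. The convention for $S'$ at the knots does not matter here, since $\nabla s=0$ almost everywhere on each level set of $s$. The function $S(s)-sS'(s)$ is bounded by an absolute constant, so (A2) gives $\|r_0\|\le Ch$.

For numerical integration, let $\cT$ and $\cE_-$ be finite partitions of $\Omega$ and $\Gamma_-$ into sets of positive measure. Each may consist of a single set. Draw $x_K$ uniformly from each $K\in\cT$, and draw $x_E$ from each $E\in\cE_-$ with law proportional to $\mu$. Set
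\[
\cL_\cT(v)=\sum_{K\in\cT}|K|\,(Av-f)^2(x_K)+\sum_{E\in\cE_-}\mu(E)\,(v-g)^2(x_E).
\]
Both $S'$ and $S-sS'$ are constant between knots. Therefore, unless $s$ equals a knot at one of the nodes, the gradient of $\frac12\cL_\cT(v_\theta)$ with respect to $\theta$ is
\begin{equation}\label{grad}
G(\theta)=\sum_{K\in\cT}|K|\,\big(r\,S'(s)\,A\Phi\big)(x_K)
+\sum_{E\in\cE_-}\mu(E)\,\big((v_\theta-g)\,S'(s)\,\Phi\big)(x_E).
\end{equation}
This is the vector computed by back-propagation, and we use \eqref{grad} as its definition in all cases. The training iteration is
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\eta\,G(\theta_t),\qquad t=0,\dots,T-1,
\end{equation}
with new, independent nodes at each step. As is customary for non-convex SGD \cite{GL}, the \emph{output} is $u_T=v_{\theta_{t^*}}$, where $t^*$ is uniform on $\{0,\dots,T-1\}$ and independent of the nodes. No constant below depends on the partitions.

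\begin{remark}
In general $\E G(\theta)$ is not the gradient of $\frac12\cL(v_\theta)$. The latter also contains integrals over the moving surfaces $\{s=s_i\}$, across which $r$ jumps. The proof will not use any descent property of $\cL$.
\end{remark}

\begin{remark}
In \cite{CCL}, $v_\bb$ is replaced by a backward difference quotient along $\bb$ with a step $\rho$. Near almost every point, $\Phi$ and $v_\theta$ are affine and $S'(s)$ is constant. There the quotient $(v(x)-v(x-\rho\bb(x)))/\rho$ yields exactly \eqref{grad} for small $\rho$. For a fixed network and fixed $T$, the two iterations therefore coincide with probability tending to one as $\rho\to0$.
\end{remark}

\section{Initialization of the first layer and the branches}

This section constructs an admissible network with at most $n$ neurons in the first layer. After a change of scale, $\bar\Omega$ lies in the open unit ball. We choose a degree $k$ and a target $\varepsilon_n$ in one of two ways:
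\begin{equation}\label{cases}
\begin{array}{lll}
\text{(a) for a fixed }\lambda\in(0,\frac12): & k=\lceil n^{\lambda/(d-1)}\rceil, & \varepsilon_n=n^{-1+2\lambda};\\[1mm]
\text{(b) in the analytic case:} & k=\lceil(\log n)^{3/2}\rceil, & \varepsilon_n=n^{-1}(\log n)^{2(d-1)} .
\end{array}
\end{equation}
Put $h_n=k^{d-1}/n$. In both cases $1/n\le h_n=o(\varepsilon_n)$ and $\varepsilon_n\to0$.

By \cite{BRV}, there are $M\le C k^{d-1}$ unit vectors $\omega_1,\dots,\omega_M$ such that every polynomial of degree at most $k$ has the same mean over them as over the unit sphere. For $n$ large, let $J=\lfloor(n-d)/M\rfloor$ and $b_j=-1+2j/J$, and define
\begin{equation}\label{layer}
\Phi(x)=\Big(1,\ x,\ \big((MJ)^{-1/2}\sigma(\omega_l\cdot x-b_j)\big)_{1\le l\le M,\ 1\le j<J}\Big),\qquad m=\lceil\log_8n\rceil .
\end{equation}
Since $x_i=\sigma(x_i+1)-1$ on $\Omega$, this uses at most $n$ neurons. On the unit ball, $|\Phi|\le\sqrt6$ and $\Phi$ is $\sqrt2$-Lipschitz. Also $1/J\le Ch_n$.

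The next lemma combines a quadrature on the sphere with univariate splines, in the manner of Petrushev \cite{Pet}. We give the proof because the bound on the coefficients is needed.

\begin{lemma}\label{L:approx}
For $n$ large and each $z\in\{p^*,q^*,\psi\}$, there is a vector $\theta_z$ such that
\[
|\theta_z|\le C\qquad\text{and}\qquad\|z-\theta_z\cdot\Phi\|_{W^{1,\infty}(\Omega)}\le Ch_n .
\]
\end{lemma}

\begin{proof}
Multiply $z$ by a cut-off function equal to one near $\bar\Omega$, so that $z$ is smooth and compactly supported in the unit ball. Then $\hat z(\xi)=(2\pi)^{-d}\int z(y)\exp(-i\xi\cdot y)\,dy$ decays faster than any power. In case (b), take the cut-off in the Gevrey class of order $5/4$. The product is then in this class, so $|\hat z(\xi)|\le C\exp(-c|\xi|^{4/5})$ \cite[Chapter 1]{Rod}.

By Fourier inversion in polar coordinates, $z(x)$ is the mean over unit vectors $\omega$ of $F(\omega,\omega\cdot x)$, where
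\[
F(\omega,t)=c_d\,\mathrm{Re}\int_0^\infty\hat z(\varrho\omega)\exp(i\varrho t)\,\varrho^{d-1}\,d\varrho
\]
and $c_d$ is the area of the unit sphere. The functions $F$, $\partial_tF$, and $\partial_t^2F$ are bounded. Let $z_k(x)=M^{-1}\sum_lF(\omega_l,\omega_l\cdot x)$. By the decay of $\hat z$ and the choice of $k$, the frequencies $\varrho>k/24$ contribute at most $C/n$ to $z$ and to $z_k$ in $W^{1,\infty}$. For $\varrho\le k/24$, write
\[
\hat z(\varrho\omega)\exp(i\varrho\,\omega\cdot x)=(2\pi)^{-d}\int z(y)\exp\big(i\varrho\,\omega\cdot(x-y)\big)\,dy .
\]
The Taylor polynomial of degree $k$ of the last exponential has the same mean over the $\omega_l$ as over the sphere. For $|x|,|y|\le1$, the remainder and its $x$-gradient are at most $Ck(2\varrho)^k/k!\le Ck4^{-k}$. Consequently,
\[
\|z-z_k\|_{W^{1,\infty}(\Omega)}\le C/n+Ck^{d+1}4^{-k}\le C/n .
\]
Now replace each $F(\omega_l,\cdot)$ by its linear spline interpolant at $b_0,\dots,b_J$. This changes $z_k$ by at most $C/J$ in $W^{1,\infty}(\Omega)$. Each interpolant is an affine function with bounded coefficients plus $\sum_{j=1}^{J-1}c_{lj}\sigma(t-b_j)$, where $|c_{lj}|\le C/J$. The corresponding entry of $\theta_z$ is $(MJ)^{1/2}c_{lj}/M$, which is at most $C(MJ)^{-1/2}$ in modulus. Hence $|\theta_z|\le C$.
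\end{proof}

If $p^*$ and $q^*$ are known constants, we take $p=p^*$ and $q=q^*$. Otherwise let $p=\vartheta'\cdot\Phi$, $q=\vartheta''\cdot\Phi$, and $\vartheta=(\vartheta',\vartheta'')$, and consider the convex functional
\[
\cJ(\vartheta)=\|Ap-f\|^2+\|Aq\|^2+\|p+\chi q-g\|_{-\bb}^2+\|\sigma(q_0-q)\|^2 .
\]
Starting from $\vartheta_0=0$, take $T_0=\lceil\eta^{-1}h_n^{-2}\rceil$ steps of SGD on $\frac12\cJ$, with learning rate $\eta$ and the random quadrature of section 3. Define $p$ and $q$ by the average $\bar\vartheta=T_0^{-1}\sum_{t<T_0}\vartheta_t$.

\begin{lemma}\label{L:init}
For each $\delta\in(0,1)$ there are positive $\eta_0,n_0,\Lambda,C_\delta$ such that, if $\eta\le\eta_0$ and $n\ge n_0$, then with probability at least $1-\delta$ the resulting $(\Phi,m,p,q)$ is $C_\delta h_n$-admissible with constant $\Lambda$.
\end{lemma}

\begin{proof}
Lemma \ref{L:approx} and $A\psi=0$ give (A3), and $8^m\ge n\ge1/h_n$. The same lemma gives $\vartheta^\circ$ with $|\vartheta^\circ|\le C$ and $\cJ(\vartheta^\circ)\le Ch_n^2$.

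The sampled functional is convex and differentiable in $\vartheta$, and its mean is $\cJ$. Since $\Phi$ and $A\Phi$ are bounded, the Cauchy--Schwarz inequality bounds the second moment of its gradient by $C\cJ(\vartheta)$. For small $\eta$ we obtain
\[
\E|\vartheta_{t+1}-\vartheta^\circ|^2\le\E|\vartheta_t-\vartheta^\circ|^2-\tfrac\eta2\,\E\cJ(\vartheta_t)+\eta\,\cJ(\vartheta^\circ).
\]
As $\eta T_0\cJ(\vartheta^\circ)\le C$, summation and convexity give $\E|\bar\vartheta|^2\le C$ and $\E\cJ(\bar\vartheta)\le Ch_n^2$. By Markov's inequality, with probability at least $1-\delta$,
\[
|\bar\vartheta|^2\le C/\delta\qquad\text{and}\qquad\cJ(\bar\vartheta)\le Ch_n^2/\delta .
\]
This proves (A2) and the upper bounds in (A1).

Suppose that $q<q_0/2$ at some point of $\bar\Omega$. By the Lipschitz bound and the cone property of $\Omega$, we then have $q_0-q\ge q_0/4$ on a subset of measure $c_\delta$. This contradicts the bound on $\cJ(\bar\vartheta)$ for large $n$. Hence $q\ge q_0/2$.
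\end{proof}

\section{Convergence of training}

The first lemma is a weighted form of the improved Poincar\'e inequality (cf.\ \cite{BS}). Let $Q=(\frac12,1)^{d-1}\subset I$, and let $z_Q$ be the mean of $z$ over $Q$.

\begin{lemma}\label{L:hardy}
For every Lipschitz function $z$ on $I$,
\[
\int_I|z-z_Q|\,y^\alpha\,dy\le C_\alpha\int_I|\nabla z|\,\big(\min_iy_i\big)\,y^\alpha\,dy .
\]
\end{lemma}

\begin{proof}
By mollification we may assume that $z$ is smooth. For $y\in I$, $y'\in Q$, and $0<t<1$, let $\xi=(1-t)y+ty'$. Then $\xi\in I$, $\xi_i\ge y_i/2$, and $\xi_i\ge t/2$. Integration along the segment from $y$ to $y'$ shows that the left-hand side is at most
\[
C_\alpha\int_0^1\!\int_Q\!\int_I|\nabla z(\xi)|\,\xi^\alpha\,dy\,dy'\,dt .
\]
Use $\xi$ as the variable of integration in place of $y$ when $t\le\frac12$, and in place of $y'$ when $t>\frac12$. In both cases the Jacobian factor is at most $2^{d-1}$. A given $\xi$ occurs only for $t\le2\min_i\xi_i$, so integration in $t$ gives the claim.
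\end{proof}

In the next two lemmas, $(\Phi,m,p,q)$ is $h$-admissible, $R\ge1$ is fixed, and
\begin{equation}\label{regime}
0<\varepsilon\le1,\qquad|\theta|\le R/\varepsilon,\qquad\kappa:=h/\varepsilon\le\kappa_R .
\end{equation}
The threshold $\kappa_R<1/(\Lambda^2R)$ will be fixed in the proof of Lemma \ref{L:key}. By (A1), we have $|s|\le\Lambda^2R/\varepsilon<8^m$, and $s$ is $(C_R/\varepsilon)$-Lipschitz. We abbreviate $S'=S'(s)$ and set
\[
w=1-|S(s)|,\qquad e=1-\chi S(s).
\]
Thus $w$ is the distance of the ramp to the nearer of the values $\pm1$, and $e$ is its distance to the correct one. We have $0<w\le1$ and $w\le e<2$. Moreover, $e=w$ where $\chi s\ge0$, and $e>1$ where $\chi s<0$. From \eqref{ramp},
\begin{equation}\label{pt}
S'\le Cw^2,\qquad |s|\,wS'\le C(1+|s|)^{-4/3},\qquad S'\ge c_R\,\varepsilon w,\qquad S'\ge c_R\,\varepsilon^{5/3}.
\end{equation}
On $\Gamma_-$, let $r_1=p+\chi q-g$. Then $\|r_1\|_{-\bb}\le h$ and
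\begin{equation}\label{bres}
v_\theta-g=r_1-\chi qe .
\end{equation}
Progress will be measured by
\[
\cD(\theta)=\|r\|^2+\cH,\qquad\text{where}\quad\cH=\frac1\varepsilon\int_{\Gamma_-}e\,S'\,|\psi|\,d\mu .
\]
The integrand of $\cH$ is small near the interface, and also wherever the ramp is saturated at the wrong value. The following lemma shows that $\cD$ nevertheless controls the loss.

\begin{lemma}\label{L:control}
Under \eqref{regime},
\begin{equation}\label{wbound}
\|w\|_{-\bb}^2\le C_R\,\cH\qquad\text{and}\qquad\|w\|^2\le C_R\big(\cD(\theta)+h^2\big).
\end{equation}
Moreover,
\begin{equation}\label{DtoL}
\cD(\theta)\le c_R\,\varepsilon^{2/3}\quad\text{implies}\quad\cL(v_\theta)\le C_R\big(\cD(\theta)+h^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Work on one patch, in the variable $y$. There $\chi$ is constant and $d\mu$ is comparable to $y^\alpha dy$. Almost everywhere,
\[
|\nabla(w^2)|+|\nabla(e^2)|\le4\,eS'\,|\nabla s|\le C_R\,eS'/\varepsilon .
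\]
Since $\min_iy_i\le C|\psi|$, Lemma \ref{L:hardy} gives
\begin{equation}\label{osc}
\int_I|w^2-(w^2)_Q|\,y^\alpha dy+\int_I|e^2-(e^2)_Q|\,y^\alpha dy\le C_R\,\cH .
\end{equation}
On $Q$ we have $|\psi|\ge c$ and $y^\alpha\ge c$. The third inequality in \eqref{pt} shows that $w^2\le C_R\,eS'|\psi|/\varepsilon$ there. Hence $(w^2)_Q\le C_R\cH$. Combining this with \eqref{osc} and summing over the patches proves the first bound in \eqref{wbound}.

Next, $qw=q-|v_\theta-p|$ is Lipschitz, and almost everywhere
\[
|A(qw)|\le|Aq|+|A(v_\theta-p)|\le|Aq|+|r|+|Ap-f| .
\]
Applying \eqref{stab} to $qw$, and using (A1) and (A2), we obtain the second bound in \eqref{wbound}.

Finally, let $W=\{y\in Q:\chi s<0\}$. On $W$ we have $e>1$, so the last inequality in \eqref{pt} gives $\cH\ge c_R\,\varepsilon^{2/3}|W|$. If the constant in the assumption of \eqref{DtoL} is small enough, then $|W|\le|Q|/2$ on every patch. As $e=w$ on $Q\setminus W$, it follows that
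\[
\tfrac12|Q|\,(e^2)_Q\le\int_{Q\setminus W}\big(w^2+|e^2-(e^2)_Q|\big)\,dy\le C_R\,\cH .
\]
Together with \eqref{osc}, this yields $\|e\|_{-\bb}^2\le C_R\cH$. Now \eqref{DtoL} follows from \eqref{bres}.
\end{proof}

The next lemma is the main step. It holds on the whole ball $|\theta|\le R/\varepsilon$, with no assumption on the zero set of $\phi$.

\begin{lemma}\label{L:key}
Let $\theta^*=\theta^\circ/\varepsilon$. There are constants $c_0,C_0>0$, independent of $R$, such that the following holds. If $\kappa_R$ is small enough, then under \eqref{regime},
\begin{equation}\label{key}
\E G(\theta)\cdot(\theta-\theta^*)\ge c_0\,\cD(\theta)-C_0\,\varepsilon
\qquad\text{and}\qquad
\E|G(\theta)|^2\le C_R\,\cD(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi^*=\theta^*\cdot\Phi$. By (A3), $|A\phi^*|\le\kappa$ and $\phi^*=\psi/\varepsilon+\zeta$ with $|\zeta|\le\kappa$. From \eqref{grad},
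\[
\E G(\theta)\cdot(\theta-\theta^*)=\int_\Omega r\,S'\,(A\phi-A\phi^*)\,dx+\int_{\Gamma_-}Z\,d\mu,
\qquad Z=(v_\theta-g)\,S'\,(\phi-\phi^*).
\]
By \eqref{res}, the first integrand equals $r(r-r_0-S'A\phi^*)$, which is at least $\frac12r^2-r_0^2-\kappa^2S'^2$. Since $S'\le Cw$, Lemma \ref{L:control} gives
\begin{equation}\label{int}
\int_\Omega r\,S'\,(A\phi-A\phi^*)\,dx\ge\tfrac12\|r\|^2-Ch^2-C_R\,\kappa^2\big(\cD(\theta)+h^2\big).
\end{equation}

On the boundary, \eqref{bres} gives
\[
Z=B\,S'\Big(\frac{|\psi|}\varepsilon+\chi\zeta-\chi\phi\Big),\qquad B=qe-\chi r_1 .
\]
We claim that, point-wise,
\begin{equation}\label{Z}
Z\ge c\,\frac{eS'|\psi|}\varepsilon-C\Big(1+\frac{|\psi|}\varepsilon\Big)^{-4/3}-C\kappa w^2-C_R\,\frac{r_1^2}\varepsilon .
\end{equation}

Suppose first that $|r_1|\le qe/2$. Then $qe/2\le B\le3qe/2$, and
\[
Z\ge BS'\,\frac{|\psi|}{2\varepsilon}-BS'\,\sigma\Big(\chi\phi-\frac{|\psi|}{2\varepsilon}\Big)-\kappa BS' .
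\]
The first term gives the first term of \eqref{Z}, and $\kappa BS'\le C\kappa w^2$ by \eqref{pt}. The middle term vanishes unless $\chi s>|\psi|/(2\Lambda\varepsilon)$. In that case $e=w$, and by \eqref{pt} its modulus is at most
\[
C\,|s|\,wS'\le C(1+|s|)^{-4/3}\le C(1+|\psi|/\varepsilon)^{-4/3}.
\]

Suppose next that $|r_1|>qe/2$. Then $|B|\le3|r_1|$ and $S'\le Ce\le C|r_1|$. Since $|\phi-\phi^*|\le C_R/\varepsilon$, both $|Z|$ and $eS'|\psi|/\varepsilon$ are at most $C_Rr_1^2/\varepsilon$. This proves \eqref{Z}.

Hypothesis \ref{H2} implies that
\[
\int_{\Gamma_-}\Big(1+\frac{|\psi|}\varepsilon\Big)^{-4/3}d\mu\le C\int_0^1\Big(1+\frac{ct}\varepsilon\Big)^{-4/3}dt\le C\varepsilon .
\]
Integrate \eqref{Z}, use \eqref{wbound}, and add \eqref{int}. Since $h^2\le h^2/\varepsilon=\kappa^2\varepsilon$ and $\kappa\le1$, we obtain
\[
\E G(\theta)\cdot(\theta-\theta^*)\ge(c-C_R\,\kappa)\,\cD(\theta)-(C+C_R\,\kappa^2)\,\varepsilon ,
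\]
where $c$ and $C$ do not depend on $R$. Choosing $\kappa_R$ small gives the first inequality in \eqref{key}.

For the second, note that $S'$, $\Phi$, $A\Phi$, and $v_\theta-g$ are bounded, and that $S'\le Cw$. The Cauchy--Schwarz inequality, applied to the sums in \eqref{grad}, gives $\E|G(\theta)|^2\le C(\|r\|^2+\|w\|_{-\bb}^2)$. By \eqref{wbound}, this is at most $C_R\cD(\theta)$.
\end{proof}

\begin{theorem}\label{T:sgd}
Assume \eqref{stab} and Hypotheses \ref{H1} and \ref{H2}. For each $\Lambda\ge1$ and $\delta\in(0,1)$, there are $\eta_0>0$ and $C_\delta\ge1$ with the following property. Let $(\Phi,m,p,q)$ be $h$-admissible with constant $\Lambda$, let $0<\eta\le\eta_0$, and put $\varepsilon=(\eta T)^{-1/3}$. If
\[
C_\delta\,h\le\varepsilon\le1/C_\delta\qquad\text{and}\qquad|\theta_0|\le1/\varepsilon ,
\]
then, with probability at least $1-\delta$, the output of \eqref{sgd} satisfies
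\begin{equation}\label{rate}
\cL(u_T)\le C_\delta\,(\eta T)^{-1/3},\qquad
C_\delta^{-1}(\eta T)^{-1/6}\le\|u-u_T\|\le\tn{u-u_T}\le C_\delta\,(\eta T)^{-1/6}.
\end{equation}
\end{theorem}

\begin{proof}
Let $C_1=(1+\Lambda)^2+2C_0$ and $R=\Lambda+\sqrt{2C_1/\delta}$. This is not circular, because $C_0$ does not depend on $R$. Take $C_\delta\ge1/\kappa_R$ and $\eta_0=\min\{1,c_0/C_R\}$, with $C_R$ from \eqref{key}.

Put $X_t=\varepsilon^2|\theta_t-\theta^*|^2$, so that $X_0\le(1+\Lambda)^2$. Let $\tau$ be the first $t$ with $|\theta_t|>R/\varepsilon$, and $\tau=\infty$ if there is none. Denote by $\E_t$ the expectation given the first $t$ steps. On $\{t<\tau\}$, Lemma \ref{L:key} and the identity $\eta\varepsilon^3=1/T$ give
\[
\E_tX_{t+1}\le X_t-2\eta\varepsilon^2\big(c_0\cD(\theta_t)-C_0\varepsilon\big)+\eta^2\varepsilon^2C_R\cD(\theta_t)
\le X_t-\frac{c_0}{T\varepsilon}\,\cD(\theta_t)+\frac{2C_0}T .
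\]
Multiplying by the indicator of $\{t<\tau\}$, taking expectations, and summing over $t<T$, we find
\begin{equation}\label{budget}
\E X_{\min\{\tau,T\}}+\frac{c_0}\varepsilon\,\E\big[\cD(\theta_{t^*})\,\mathbf 1_{\{t^*<\tau\}}\big]\le C_1 .
\end{equation}
If $\tau\le T$, then $X_\tau\ge(R-\Lambda)^2=2C_1/\delta$. So this event has probability at most $\delta/2$. Markov's inequality for the second term of \eqref{budget} then shows that, with probability at least $1-\delta$,
\[
|\theta_{t^*}|\le R/\varepsilon\qquad\text{and}\qquad\cD(\theta_{t^*})\le\frac{2C_1}{c_0\delta}\,\varepsilon .
\]
For $C_\delta$ large, the condition $\varepsilon\le1/C_\delta$ makes the last bound smaller than $c_R\varepsilon^{2/3}$. The upper bounds in \eqref{rate} now follow from \eqref{DtoL} and \eqref{stab}, after enlarging $C_\delta$.

On the same event, $|\nabla u_T|\le C_R/\varepsilon$. Choose a small box in $\Omega$ in which the interface is a graph. On each line of the box crossing this graph in the transversal direction, $u-u_T$ jumps by at least $2q_0$. One of its two one-sided limits therefore has modulus at least $q_0$. Its slope on either side is at most $C_R/\varepsilon$, so $|u-u_T|\ge q_0/2$ on an interval of length $c_R\varepsilon$. Integration over the lines gives $\|u-u_T\|^2\ge c_R\varepsilon$, which is the lower bound.
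\end{proof}

We can now estimate the error of the complete method.

\begin{theorem}\label{T:main}
Assume \eqref{stab} and Hypotheses \ref{H1} and \ref{H2}, and let $\varepsilon_n$ be given by \eqref{cases}. For each $\delta\in(0,1)$ there are positive $\eta_0,n_0,C_\delta$ such that the following holds for $0<\eta\le\eta_0$ and $n\ge n_0$. Construct $(\Phi,m,p,q)$ as in section 4, and run \eqref{sgd} for $T=\lceil\eta^{-1}\varepsilon_n^{-3}\rceil$ steps from any $\theta_0$ with $|\theta_0|\le1/\varepsilon_n$. Then, with probability at least $1-\delta$,
\[
\tn{u-u_T}+\cL(u_T)^{1/2}\le
\begin{cases}
C_\delta\,n^{-1/2+\lambda}&\text{in case {\rm(a)}},\\[1mm]
C_\delta\,n^{-1/2}(\log n)^{d-1}&\text{in the analytic case {\rm(b)}}.
\end{cases}
\]
The hidden layers have at most $n$ and $2\lceil\log_8n\rceil+4$ neurons. The total number of steps is $O(n^3/\eta)$, and one interior node and one boundary node per step suffice.
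\end{theorem}

\begin{proof}
Apply Lemma \ref{L:init} with $\delta/2$, and condition on its success. The network is then $h$-admissible with $h=O(h_n)=o(\varepsilon_n)$. For large $n$, the number $\varepsilon=(\eta T)^{-1/3}$ lies in $[\varepsilon_n/2,\varepsilon_n]$, and the assumptions of Theorem \ref{T:sgd} with $\delta/2$ are met. That theorem bounds the error by $C_\delta\,\varepsilon_n^{1/2}$. The bound on $T_0+T$ follows from $h_n\ge1/n$ and $\varepsilon_n\ge1/n$.
\end{proof}

\begin{remark}[Location of the interface]
Since $A(\chi q^*)=Aq^*=0$, we have $\chi_\bb=0$. Hence \eqref{stab} and (A2) give $\|p+\chi q-u\|\le Ch$. Where $\chi\phi\le0$, we have $|v_\theta-p-\chi q|=qe\ge1/\Lambda$. So, on the event in Theorem \ref{T:sgd}, the set on which the trained $\phi$ and $\psi$ differ in sign has measure $O(\varepsilon)$.
\end{remark}

\begin{remark}[Choice of the ramp]
For the clipped ramp used in the approximation lemmas of \cite{CCL}, every parameter that saturates the ramp on all of $\bar\Omega$ is a fixed point of SGD. Theorem \ref{T:sgd} is therefore false for that ramp. The exponent $\frac23$ in \eqref{ramp} meets two requirements. It exceeds $\frac12$, so the tails cost only $O(\varepsilon)$ in \eqref{Z}. It is less than $1$, so a patch saturated at the wrong value contributes at least $c_R\varepsilon^{2/3}\gg\varepsilon$ to $\cD$ and is corrected.
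\end{remark}

\begin{remark}[Free hyper-planes]
The proof of Theorem \ref{T:sgd} uses admissibility one step at a time. It remains valid if $(\Phi,p,q)$ is changed between steps by any rule depending on the past, provided that admissibility holds with the same $h$, $\Lambda$, and $\theta^\circ$. For example, one may append $N$ neurons $N^{-1/2}\sigma(\omega\cdot x-b)$ to \eqref{layer} and train their hyper-planes subject to $|\omega|=1$ and $|b|\le1$. In that case $\theta^\circ$ is extended by zeros.
\end{remark}

\section{A problem with a rotating advection velocity field}

The last test problem of \cite{CCL}, for which model continuation was introduced there, has $\Omega=(0,1)^2$, $\bb=(-x_2,x_1)^T$, $\gamma=f=0$, and
\[
u=\sign\psi,\qquad\psi=x_1^2+x_2^2-a^2,\qquad0<a<1 .
\]
In polar coordinates $(\varrho,\varphi)$ we have $v_\bb=\partial_\varphi v$ and $d\mu=\varrho\,d\varrho$. Integration in $\varphi$ gives \eqref{stab}. Hypothesis \ref{H1} holds with $p^*=0$ and $q^*=1$. For Hypothesis \ref{H2}, take the right side of the square as one patch, and split the bottom side at $a/2$ and $a$.

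For $J\ge2$, we use the uniform horizontal and vertical breaking lines with which \cite{CCL} initializes the first layer:
\[
\Phi=\Big(1,\ x,\ \big(J^{-1/2}\sigma(x_i-j/J)\big)_{i=1,2;\ 1\le j<J}\Big),\qquad m=\lceil\log_8J\rceil,\quad p=0,\quad q=1 .
\]
These lines divide $\Omega$ into $J^2$ squares. The linear spline interpolants of $x_1^2$ and $x_2^2$ have slope jumps $2/J$ and $W^{1,\infty}$ error $O(1/J)$. Hence this network is $(C/J)$-admissible. The following lemma allows us to compare the trained network with the best one.

\begin{lemma}\label{L:lower}
Let $v$ be continuous and piece-wise linear on $\bar\Omega$, and let $N\ge1$. Suppose that, for almost every $z\in(-\frac12,\frac12)$, the level set $\{v=z\}$ meets each of the squares in at most $N$ line segments. Then $\cL(v)\ge c/(NJ)$.
\end{lemma}

\begin{proof}
Let $\ell=\cL(v)$, which is positive because $g$ is discontinuous. We may assume that $\ell J$ is smaller than a fixed small constant. On the quarter circle of radius $\varrho<1$,
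\[
\max_\varphi|v-u|^2\le2(v-g)^2(\varrho,0)+\pi\int_0^{\pi/2}v_\bb^2\,d\varphi .
\]
The integral of the right-hand side against $\varrho\,d\varrho$ is at most $\pi\ell$. So there are radii $\varrho_-<a<\varrho_+$ in $(a/2,1)$, with $\varrho_+-\varrho_-\le C\ell$, such that $v<-\frac12$ on the inner arc and $v>\frac12$ on the outer arc. The region $U$ between these arcs has area at most $C\ell$ and meets at most $CJ$ squares.

For $|z|<\frac12$, the set $\{v=z\}$ meets every radial segment of $U$, so its length in $U$ is at least $c$. For almost every such $z$, it consists there of at most $CNJ$ segments, of lengths $L_i$. On a segment with unit tangent $\bm t$ and unit normal $\bm\nu$, we have $|\bb\cdot\bm\nu|=|x\cdot\bm t|$. Since $x\cdot\bm t$ grows at unit speed along the segment, the integral of $|\bb\cdot\bm\nu|$ over it is at least $L_i^2/4$. By the Cauchy--Schwarz inequality, $\sum_iL_i^2\ge c/(NJ)$. The coarea formula now gives
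\[
\frac c{NJ}\le\int_{-1/2}^{1/2}\Big(\int_{\{v=z\}\cap U}|\bb\cdot\bm\nu|\Big)\,dz\le\int_U|v_\bb|\,dx\le|U|^{1/2}\,\|v_\bb\|\le C\ell . \qedhere
\]
\end{proof}

\begin{corollary}
For this problem, let $\delta\in(0,1)$, let $\eta\le\eta_0$ as in Theorem \ref{T:sgd}, and let $J$ be large. There is $T=O(J^3/\eta)$ such that, from any $\theta_0$ with $|\theta_0|\le c_\delta J$, with probability at least $1-\delta$,
\[
\cL(u_T)\le C_\delta/J\le C'_\delta\,\inf_\theta\cL(v_\theta).
\]
On the same event, $\cL(u_T)\le C'_\delta(\log J)^2\,\cL(v)$ for every three-layer ReLU network $v$ that has the same first layer, $2m+4$ neurons in the second, and arbitrary weights in the second and output layers.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{T:sgd} with $\varepsilon$ comparable to a large fixed multiple of $1/J$. For $|z|<\frac12$ we have $\{v_\theta=z\}=\{\phi=2z\}$, and $\phi$ is affine on each square. So Lemma \ref{L:lower} applies to $v_\theta$ with $N=1$. For a general $v$, the second-layer neurons cut each square along at most $2m+4$ lines. This produces at most $Cm^2$ convex cells on which $v$ is affine, and the lemma applies with $N=Cm^2$.
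\end{proof}

\section{Discussions and Conclusions}

For solutions with two smooth branches and a non-degenerate inflow boundary, we have shown that SGD on the least-squares functional moves the transition layer of the network \eqref{net} to the interface and sharpens it. The error bound is $n^{-1/2}$, up to an arbitrarily small power of $n$, or up to logarithms in the analytic case. It concerns the computed network and holds in every dimension. For the rotating benchmark, the quasi-optimality that \cite{CCL} proves for a global minimizer holds, within our network class, for the trained network.

The structure of the network is essential to the proof. The second-layer neurons share one trained vector, the output layer is fixed, and non-constant branches are fitted beforehand from labelled inflow data. The results do not cover unrestricted training of a fully connected network, the Adam iteration, or a fixed set of quadrature nodes. Nor do they exclude spurious local minima of the exact functional $\cL$, whose gradient differs from the mean update.

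The bound on the work is polynomial, with a degree independent of $d$, but we do not claim that SGD is a fast solver. When $\psi$ is known on the inflow boundary, it can be transported directly by a linear level set method (see, e.g., \cite{DJW}). The lower bound in \eqref{rate} shows that the slow rate $(\eta T)^{-1/6}$ belongs to the iteration itself. It remains open whether an inequality like \eqref{key} can be used to prove faster convergence for preconditioned or Gauss--Newton training.

\end{document}
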